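# A Short Convergence Proof for the Minimum Error Learning Subspace Method, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Error Learning Subspace method (MELS) trains a subspace classifier by stochastic gradient descent followed by orthonormalization. The main theorem of Watanabe and Katagiri asserts that its parameters converge with probability one to a local minimum of the expected loss. We show that this is false as stated, and give a short, self-contained proof of a corrected theorem. If the sample gradients are uniformly bounded and Lipschitz, the expected loss converges and its gradient tends to zero. If the stationary points are also nondegenerate, the parameters converge. If, in addition, the sample gradients excite an unstable direction at each stationary point that is not a local minimum, the limit is a local minimum. These conclusions hold with probability one, for every initial value and all the step sizes originally allowed. The proof uses no convergence theorem for stochastic approximation and no invariant manifold.

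## 1 Introduction

MELS was introduced by Watanabe and Katagiri [1] to connect subspace classifiers with the minimization of recognition errors. Their convergence argument computes the gradient explicitly, follows the Gram-Schmidt orthonormalization (GSO) column by column, and refers to a technical report for the probabilistic part. Its conclusion, convergence to a local minimum [1, Theorem 3], cannot be proved under its hypotheses: Section 2.2 gives counterexamples with two training patterns.

A valid statement can be assembled from two general theories. The first shows that the gradient tends to zero [2, 3, 4, 5]. The second shows that noise prevents convergence to unstable points [6, 7, 8, 9, 10]. The second is the harder one. Its standard proofs, following Pemantle [7], rest on an invariant manifold through the unstable point. The recent approach of [11], which uses a random initial value instead of a condition on the noise, constructs a pathwise analogue of this manifold.

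In this paper we replace both theories by two short arguments. One lemma on test functions yields the convergence of the loss, of its gradient and, under nondegeneracy, of the base matrices. One exponential supermartingale, formed from two independent runs of MELS, excludes nondegenerate unstable points that are excited by the noise. Thus we obtain the entire conclusion of [1], but under two additional hypotheses.

## 2 Conventional Analysis of MELS

### 2.1 Pattern Recognition by MELS

Each class $s=1,\dots,K$ has a full-rank $d\times p_s$ base matrix $U_s$. A pattern $x\in\mathbb R^d$ is assigned to the class with the largest value of

$$g_s(x)=x^TU_s(U_s^TU_s)^{-1}U_s^Tx. \tag{1}$$

Write $\Lambda=[U_1\ \cdots\ U_K]$, and let $\mathcal M$ be the compact set on which $U_s^TU_s=I$ for all $s$. Norms and inner products of matrices are those of Frobenius.

A labeled pattern $z=(x,k)$ incurs a loss $\ell(z;\Lambda)$, which depends on $\Lambda$ only through $g_1(x),\dots,g_K(x)$. The expected loss $L(\Lambda)=E\,\ell(z;\Lambda)$ is assumed finite. Given $\Lambda_0\in\mathcal M$ and independent copies $z_1,z_2,\dots$ of $z$, MELS is the recursion

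$$\Lambda_t=\mathrm{GSO}(\Lambda_{t-1}-\varepsilon_tG_t),\qquad G_t=\nabla\ell(z_t;\Lambda_{t-1}). \tag{2}$$

Here GSO acts on each base matrix separately, and the numbers $\varepsilon_t>0$ satisfy

$$\sum_t\varepsilon_t=\infty,\qquad \sum_t\varepsilon_t^2<\infty. \tag{3}$$

In [1], the gradient and a Hessian term are assumed finite at every step. Since the remainders have to be summed over $t$, we read these assumptions as uniform bounds. Throughout, on some neighborhood of $\mathcal M$:

- **a1)** $\nabla\ell(z;\cdot)$ is bounded, uniformly in $z$;
- **a2)** $\nabla\ell(z;\cdot)$ is Lipschitz, uniformly in $z$.

Both hold for any finite training set with a $C^2$ loss. They imply that $\nabla L=E\,\nabla\ell$ and that $\nabla L$ is Lipschitz.

The loss is unchanged when $U_s$ is replaced by $U_sT$ with $T$ invertible. Differentiation at $T=I$ gives

$$U_s^T\nabla_{U_s}\ell=0,\qquad U_s^T\nabla_{U_s}L=0. \tag{4}$$

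No explicit formula for the gradient will be needed. By (4), $\nabla L$ is tangent to $\mathcal M$. The *stationary points* under the orthonormality constraints are therefore the points of $\mathcal M$ where $\nabla L=0$.

### 2.2 A Brief Review of the Convergence Claim

Theorem 3 of [1] states, with no further hypothesis, that $\Lambda_t$ converges with probability one to a local minimum of $L$ on $\mathcal M$. To test this, let $d=K=2$ and $U_s=(\cos\phi_s,\sin\phi_s)^T$. Use the usual smoothed error $\ell=\sigma(g_j-g_k)$, where $j$ is the wrong class and $\sigma(a)=1/(1+e^{-a})$. Let $e_1,e_2$ be the standard basis, and put

$$w=g_2(e_1)-g_1(e_1)=\cos^2\phi_2-\cos^2\phi_1 .$$

All local minima of $w$ have $w=-1$. The following examples satisfy a1), a2) and the assumptions as printed in [1].

**Example 1.** Train on $e_1$ in class 1 and $e_2$ in class 2. Both patterns have loss $\sigma(w)$. At $U_1=e_2$, $U_2=e_1$, this loss is maximal, so every sample gradient vanishes. MELS started there stays forever at a global maximum of $L$, which is not a local minimum, and misclassifies both patterns.

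Random initialization does not repair the claim.

**Example 2.** Train on $e_1$ in class 1 with probability $2/3$, and on $\sqrt2\,e_1$ in class 2 with probability $1/3$. Let $\varepsilon_t=1/(t+N)$. All local minima of $L$ have $w=-1$. Yet, uniformly over initial values with $w\ge1/2$, the probability that $w$ stays positive forever tends to one as $N\to\infty$. This is verified in Appendix C, which the convergence proof does not use.

## 3 Direct Analysis of MELS

### 3.1 Formalization by Test Functions

We begin by bounding the effect of the orthonormalization.

**Theorem 1** *Let $U^TU=I$ and $U^TB=0$. Then $U+B$ has full rank, and*

$$\|\mathrm{GSO}(U+B)-(U+B)\|\le\|B\|^2 .$$

*Proof.* See Appendix A. □

This is a quantitative form of [1, Theorem 2]. A bound of the same kind, with constant $\sqrt{10}/2$, is given in [12, Lemma A.3].

Call $F$ a *test function* if it has a Lipschitz gradient near $\mathcal M$. By (4) and Theorem 1, $\Lambda_t-\Lambda_{t-1}=-\varepsilon_tG_t+O(\varepsilon_t^2)$. Hence, by Taylor's formula,

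$$F(\Lambda_t)=F(\Lambda_{t-1})-\varepsilon_t\langle\nabla F(\Lambda_{t-1}),G_t\rangle+O(\varepsilon_t^2), \tag{5}$$

with a nonrandom constant in the remainder.

**Lemma 1** *With probability one, $\sum_t\varepsilon_t\|\nabla L(\Lambda_{t-1})\|^2<\infty$. For each test function $F$, the sequence $F(\Lambda_t)$ converges almost surely on the event that, for some $C$ and all large $t$,*

$$|\langle\nabla F(\Lambda_t),\nabla L(\Lambda_t)\rangle|\le C\|\nabla L(\Lambda_t)\|^2. \tag{6}$$

*Proof.* By (5), the sequence

$$F(\Lambda_t)+\sum_{i\le t}\varepsilon_i\langle\nabla F(\Lambda_{i-1}),\nabla L(\Lambda_{i-1})\rangle \tag{7}$$

has increments $\varepsilon_t\langle\nabla F(\Lambda_{t-1}),\nabla L(\Lambda_{t-1})-G_t\rangle+O(\varepsilon_t^2)$. It is thus an $L^2$-bounded martingale plus an absolutely convergent series, so it converges almost surely. Taking $F=L$, which is bounded on $\mathcal M$, proves the first assertion. Under (6), the sum in (7) then converges absolutely, which proves the second. □

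The lemma extends a device of Bottou [2], also used by Bonnabel [4], who apply a martingale argument first to $L$ and then to $\|\nabla L\|^2$. Leaving $F$ free removes their need for a third derivative, without the crossing argument of [3]. It will also give the convergence of the base matrices.

### 3.2 Convergence Property under Corrected Hypotheses

Since $L$ depends only on the subspaces, nondegeneracy must be defined in coordinates for the subspaces. Fix a stationary point $\Lambda^*$, and choose $V_s$ so that $[U_s^*\ V_s]$ is an orthogonal matrix. The standard coordinates $y=y(\Lambda)=(y_1,\dots,y_K)$ are

$$y_s=V_s^TU_s(U_s^{*T}U_s)^{-1},\qquad\text{so that}\qquad U_s=(U_s^*+V_sy_s)\,U_s^{*T}U_s. \tag{8}$$

The subspaces of $\Lambda_t$ converge to those of $\Lambda^*$ exactly when $y(\Lambda_t)\to0$. Write $\hat\ell,\hat L$ for $\ell,L$ as functions of $y$.

We call $\Lambda^*$ *nondegenerate* if $\hat L$ is $C^2$ near $0$ and $H=\nabla^2\hat L(0)$ is nonsingular. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $H$ with negative eigenvalues. We call $\Lambda^*$ *excited* if $\Pi\nabla\hat\ell(z;0)\ne0$ with positive probability.

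Let $J$ be the derivative of $y$ at $\Lambda\in\mathcal M$. The matrix $\Gamma=JJ^T$ is unchanged by orthogonal changes of the bases, so it is a smooth function of $y$. By (8), $\Gamma(0)=I$. In these coordinates, the sample gradient and its mean become

$$\xi(z;y)=J\nabla\ell=\Gamma(y)\nabla\hat\ell(z;y),\qquad h(y)=J\nabla L=\Gamma(y)\nabla\hat L(y).$$

At a nondegenerate point, $h$ is $C^1$ near $0$, with $h(0)=0$ and $h'(0)=H$. Consequently,

$$\|y(\Lambda)\|\le C\|\nabla L(\Lambda)\|\qquad\text{for }\Lambda\in\mathcal M\text{ with }y(\Lambda)\text{ small}. \tag{9}$$

**Theorem 2** *Assume a1), a2) and (3). If the stationary point $\Lambda^*$ is nondegenerate and excited, then $P\big(y(\Lambda_t)\to0\big)=0$.*

*Proof.* See Appendix B. □

Results of this kind are well known. The closest is that of Raimond and Tarrès [10, Theorem 2.2.4], which corrects [9]. It allows unbounded noise and zero eigenvalues, but at saddles it requires a Hölder continuous Hessian.

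Our proof borrows the indefinite quadratic form of the Lyapunov-Chetaev instability method, and ends with the customary zero-one argument. Two trajectories near a saddle are also compared in [13], for perturbed gradient descent. The simplification here comes from making the runs independent and letting the quadratic form vary with time.

We can now state the main theorem. The additional hypotheses are:

- **b1)** every stationary point is nondegenerate;
- **b2)** every stationary point that is not a local minimum is excited.

**Theorem 3** *Assume a1), a2) and (3). For every $\Lambda_0\in\mathcal M$, the following hold with probability one.*

*(i) $L(\Lambda_t)$ converges and $\nabla L(\Lambda_t)\to0$. In particular, every limit point of $\Lambda_t$ is stationary.*

*(ii) Under b1), $\Lambda_t$ converges to a stationary point.*

*(iii) Under b1) and b2), $\Lambda_t$ converges to a local minimum of $L$ under the orthonormality constraints.*

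*Proof.* (i) Lemma 1 with $F=L$ shows that $L(\Lambda_t)$ converges.

Given $\delta>0$, choose a smooth $F$ that vanishes near $\mathcal M\cap\{\|\nabla L\|\le\delta\}$ and equals $1$ on $\mathcal M\cap\{\|\nabla L\|\ge2\delta\}$. Then (6) holds with $C=\max_{\mathcal M}\|\nabla F\|/\delta$, so $F(\Lambda_t)$ converges. Since $\sum\varepsilon_t=\infty$, the first assertion of Lemma 1 gives $\|\nabla L(\Lambda_t)\|\le\delta$ infinitely often. The limit of $F(\Lambda_t)$ is therefore $0$, and $\|\nabla L(\Lambda_t)\|<2\delta$ for all large $t$. Now let $\delta=1,\frac12,\frac13,\dots$.

(ii) By (9), the stationary $K$-tuples of subspaces are isolated, so by compactness there are finitely many. Choose a representative $\Lambda^*$ of each. By (i) and $\|\Lambda_t-\Lambda_{t-1}\|\to0$, we have $y(\Lambda_t)\to0$ for one of these representatives.

For small $y$, (4), (8) and (9) give

$$U_s^{*T}\nabla_{U_s}L=-y_s^TV_s^T\nabla_{U_s}L=O(\|\nabla L\|^2).$$

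This is (6) for each entry $F$ of the matrix $U_s^{*T}U_s$. Hence $U_s^{*T}U_s$ converges along the sequence, and by (8) so does $U_s$.

(iii) Apply Theorem 2 to the finitely many representatives that are not local minima. □

**Remark.** Hypothesis b2) cannot be omitted. In Example 1, the stationary points are $\phi_1,\phi_2\in\frac\pi2\mathbb Z$, with Hessians $\sigma'(w)\,\mathrm{diag}(\pm2,\pm2)$, so b1) holds there.

## 4 Conclusions

Regularity of the loss and the step size conditions (3) make MELS approach the stationary set, but they do not force it to reach a local minimum. Under nondegeneracy and excitation, the conclusion of [1] holds in full, including the convergence of the base matrices themselves. Besides calculus and elementary measure theory, the proof uses only martingale convergence, Hoeffding's lemma and Lévy's zero-one law. We have not determined whether the parameters must converge to a single point when b1) fails.

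## Appendix

### A Proof of Theorem 1

The Gram matrix of $U+B$ is $I+B^TB$, so $U+B$ has full rank. GSO gives $U+B=QR$, where $Q^TQ=I$ and $R$ is upper triangular with positive diagonal. Thus $R^TR=I+B^TB$. It follows that $R^{-1}$ has operator norm at most $1$, and in particular $r_{ii}\ge1$.

Above the diagonal, $R-I$ and $R-R^{-T}$ agree. On the diagonal, $0\le r_{ii}-1\le r_{ii}-1/r_{ii}$. Below it, $R-I$ vanishes. Therefore

$$\|U+B-Q\|=\|R-I\|\le\|R-R^{-T}\|=\|R^{-T}B^TB\|\le\|B\|^2. \qquad\square$$

### B Proof of Theorem 2

We use two textbook facts.

- *Hoeffding's lemma* [14]: if $|\omega|\le A$, then $E e^{-\theta\omega}\le\exp(-\theta E\omega+\theta^2A^2/2)$ for all real $\theta$.
- *Lévy's zero-one law* [15]: if the event $\mathcal E$ is determined by $z_1,z_2,\dots$, then $P(\mathcal E\mid z_1,\dots,z_n)\to1_{\mathcal E}$ almost surely.

**One step of two runs.** Take two points of $\mathcal M$ whose coordinates $u,u'$ have norm less than a small $r$. For large $t$, apply step $t$ of MELS to them with independent samples $z,z'$. Use (5) for the entries of $y$, smoothly cut off outside $\|y\|\le1$. The difference $D=u-u'$ becomes

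$$D^+=D+\varepsilon_t\zeta+O(\varepsilon_t^2),\qquad \zeta=\xi(z';u')-\xi(z;u).$$

The vector $\zeta$ is bounded and continuous in $(u,u')$. Since $h$ is $C^1$, we have $\|E\zeta+HD\|\le o(1)\|D\|$ as $r\to0$.

At $u=u'=0$, excitation gives $E\|\Pi\zeta\|^2=2E\|\Pi\nabla\hat\ell(z;0)\|^2>0$. Fix $\kappa\in(0,\frac12)$ such that $E\|\Pi\zeta\|^2>2\kappa E\|\zeta\|^2$ at this point. For $b\in[\kappa,2\kappa]$, put

$$S_b=\Pi-bI,\qquad q_b(D)=\langle S_bD,D\rangle=\|\Pi D\|^2-b\|D\|^2 .$$

On each eigenspace of $H$, the matrices $S_b$ and $H$ have opposite signs. Hence $-S_bH$ is positive definite, uniformly in $b$. There is therefore $c\in(0,\kappa]$ such that, for all small $r$ and all these $b$,

$$\langle S_bD,E\zeta\rangle\ge0,\qquad E\,q_b(\zeta)\ge2c .$$

Now expand

$$\omega:=q_b(D^+)-q_b(D)=2\varepsilon_t\langle S_bD,\zeta\rangle+\varepsilon_t^2q_b(\zeta)+O(\varepsilon_t^2\|D\|+\varepsilon_t^3).$$

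It follows that we can fix $r$, $n_0$ and $C_0$ such that, for all $t>n_0$ and all such $u,u',b$,

$$E\omega\ge c\,\varepsilon_t^2,\qquad \omega^2\le C_0\varepsilon_t^2(\|D\|^2+\varepsilon_t^2). \tag{10}$$

**The supermartingale.** Let $\mathcal E_n$ be the event that $\|y(\Lambda_t)\|<r$ for all $t\ge n$ and $y(\Lambda_t)\to0$. Fix $n\ge n_0$ and a value of $\Lambda_n$ with $\|y(\Lambda_n)\|<r$. Let $p$ be the probability of $\mathcal E_n$ for a run started from this value at time $n$.

Start two independent runs there. Let $D_t$ be the difference of their coordinates, and let $\tau$ be the first time that either leaves $\{\|y\|<r\}$. Put

$$v=\sum_{i>n}\varepsilon_i^2,\qquad a_t=\frac1v\sum_{n<i\le t}\varepsilon_i^2,\qquad X_t=q_{\kappa(2-a_t)}(D_t).$$

For $n<t\le\tau$,

$$X_t-X_{t-1}=\omega_t+\kappa\varepsilon_t^2\|D_{t-1}\|^2/v,$$

where $\omega_t$ is the quantity $\omega$ with $b=\kappa(2-a_t)$ and $D=D_{t-1}$.

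Write $m_t=\varepsilon_t^2(1+\|D_{t-1}\|^2/v)$, and let $E_{t-1}$ denote expectation given both runs up to time $t-1$. Since $c\le\kappa$ and $\varepsilon_t^2\le v$, (10) gives

$$E_{t-1}(X_t-X_{t-1})\ge c\,m_t,\qquad \omega_t^2\le C_0v\,m_t .$$

Apply Hoeffding's lemma with $\theta=c/(C_0v)$, and set $\eta=c^2/(2C_0)$. Then

$$E_{t-1}\,e^{-\theta(X_t-X_{t-1})}\le e^{-\theta cm_t+\theta^2C_0vm_t/2}=e^{-\eta m_t/v}\le e^{-\eta(a_t-a_{t-1})}.$$

Thus $\exp(\eta a_t-\theta X_t)$, stopped at $\tau$, is a nonnegative supermartingale with initial value $1$.

With probability $p^2$, both runs realize $\mathcal E_n$. In that case $\tau=\infty$, $X_t\to0$ and $a_t\to1$, so the supermartingale tends to $e^\eta$. By Fatou's lemma,

$$p^2e^{\eta}\le1 .$$

**The zero-one law.** The constant $\eta>0$ depends neither on $n$ nor on $\Lambda_n$, and $\mathcal E_n$ is impossible unless $\|y(\Lambda_n)\|<r$. For $n\ge\max(m,n_0)$ we have $\mathcal E_m\subset\mathcal E_n$, and hence

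$$P(\mathcal E_m\mid z_1,\dots,z_n)\le e^{-\eta/2}<1 .$$

Lévy's law gives $P(\mathcal E_m)=0$ for every $m$. The event $y(\Lambda_t)\to0$ is the union of the $\mathcal E_m$. □

### C Verification of Example 2

Here $L=f(w)$ with $f(w)=\frac23\sigma(w)+\frac13\sigma(-2w)$. The function $\sigma'$ is smooth, even and strictly decreasing on $[0,\infty)$, so

$$0<f'(w)=\tfrac23\big(\sigma'(w)-\sigma'(2w)\big)\le Cw^2\qquad(w\ne0).$$

Thus $f$ is strictly increasing, and $L$ has the same local minima as $w$.

Put $w_t=w(\Lambda_t)$ and $Y_t=\varepsilon_{t+1}^{1/3}/w_t$. Let $\tau$ be the first time that $w_t\le\varepsilon_{t+1}^{1/3}$. Below, $N$ is large and the constants do not depend on it.

For $1\le t\le\tau$, write $w=w_{t-1}$ and $\Delta=w_t-w_{t-1}$, so that $\varepsilon_t<w^3\le1$. By (5),

$$|\Delta|\le C\varepsilon_t\le w/2,\qquad E_{t-1}\Delta\ge-C(\varepsilon_tw^2+\varepsilon_t^2).$$

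In particular $w_t>0$, and

$$E_{t-1}\frac1{w_t}\le\frac1w-\frac{E_{t-1}\Delta}{w^2}+\frac{2E_{t-1}\Delta^2}{w^3}\le\frac1w+C'\varepsilon_t .$$

Hence $E_{t-1}Y_t\le Y_{t-1}+C'\varepsilon_t^{4/3}$. The stopped sequence is positive, and $Y_\tau\ge1$ when $\tau<\infty$. Therefore

$$P(\tau<\infty)\le Y_0+C'\sum_t\varepsilon_t^{4/3}=O(N^{-1/3}). \qquad\square$$
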